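# When Does Stored Knowledge Become Extractable? A Sharp Pre-Training Threshold in One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can complete every factual sentence in its corpus and still fail, after fine-tuning, to answer questions about the same facts. We ask how long pre-training must continue, once the facts are stored, before fine-tuning can extract them. We answer this for the one-layer attention and ReLU MLP transformer of Xu and Chen, trained by gradient descent from Gaussian initialization, when the vocabulary size $d$ is large.

The pre-training loss is within $o(1)$ of its optimum after $d^{o(1)}$ steps, but extraction has a **sharp threshold at $d^{4/5}$ steps**. Below the threshold, fine-tuning answers no held-out question correctly, even if it covers every relation template and runs for polynomially many stable steps. Above it, and throughout the $d^4$ steps that we analyze, one full or low-rank step on a bounded number of examples answers every held-out question. The delay arises because the question prompt divides the pre-trained logits by four, so that the rest of the vocabulary absorbs the gradient needed for transfer. Multiplying the logits in the fine-tuning loss by any constant larger than four provably removes the delay.

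## 1 Introduction

Large language models acquire facts by next-token pre-training (PT) and learn to report them by question-answer fine-tuning (FT). The second phase sees few of the facts, so its value depends on transfer to the others. This transfer can fail even when the facts have been memorized [1, 2].

Xu and Chen [3] proposed a tractable model of both phases. A one-layer transformer is pre-trained on sentences such as "Alice was born in California", with several templates for the same relation. It is then fine-tuned on questions about some of the subjects. In their analysis, FT teaches the question format to suppress the template tokens that ordinarily follow a subject, which uncovers the stored answer. Transfer is governed by whether the FT examples cover the templates, and PT is stopped once its loss is nearly optimal.

A small loss, however, says little about the size of the logits, and the FT gradient depends exponentially on that size. Deciding which checkpoints permit transfer involves three difficulties.

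- **Upper bounds on logits.** Convergence of the loss bounds margins from below. Locating a threshold requires matching upper bounds for every fact.
- **Intermediate times.** The relevant times are powers of the vocabulary size. Neither a few gradient steps nor the infinite-time limit at a fixed vocabulary describes them.
- **Nonlinear dynamics.** Attention and ReLU activations must be controlled for polynomially many steps, long after the gradients have become small.

We study two questions.

1. *How long after a fact is stored does it become extractable by fine-tuning?*
2. *Can a change to fine-tuning eliminate the wait?*

Our contributions are as follows.

- **A sharp threshold in pre-training time.** Storage takes $d^{o(1)}$ steps and extractability takes $d^{4/5+o(1)}$ steps. Held-out accuracy after FT jumps from zero to one while the PT loss changes by $o(1)$ (Theorem 1).
- **A growth law for the logits.** At time $t$, from well before the threshold onward, a question gives logit $(1+o(1))\log t$ to its answer and $(\frac54+o(1))\log t$ to its templates (Proposition 2).
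- **A remedy.** With logit multiplier $b\in[\frac14,2]$ in the FT loss, the threshold is $d^{4/(5b)}$. With $b>4$, extraction works as soon as the PT loss has converged (Theorem 2).

### 1.1 Related Work

The closest work is [3]. We take from it the architecture, the data, the two initial steps that remove attention from the context, and the idea of extraction by suppressing templates. Our proofs use none of its results. They show that its estimate of the FT gradient needs an additional hypothesis when $d$ is large (Remark 1).

Other theories of factual recall concern capacity and sample complexity [4, 5], the choice of FT facts [6], or in-context recall from a constructed memory [7]. They do not determine the PT time needed for extraction.

Transfer has been observed to improve after PT performance plateaus [8, 9], which Liu et al. [9] connect to flatness. More PT can also harm adaptation [10, 11]. Lyu et al. [12] prove delayed generalization within one task, under large initialization and weight decay. The delay studied here concerns transfer to a second task and needs neither ingredient.

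For linear models, the long-time growth of margins is well understood [13–15]. Xiao and Jia [16] describe logistic gradient descent at large initialization by a piecewise linear path. Benhaim, Bach and Kunstner [17] analyze a linear bigram model at times polynomial in the vocabulary size. We follow a nonlinear network on this time scale, through both training phases. The proof uses the comparator and perceptron arguments of [14], the nonexpansiveness of gradient steps [18] (applied to trajectories in [16]), and a convexity argument for homogeneous networks as in [3, 19].

### 1.2 Notation

All limits are as $d\to\infty$, and $L=\log d$. Constants $C,c>0$ depend only on parameters declared fixed. We write $x\lessapprox y$ if $|x|\le d^{o(1)}y$. A quantity is *negligible* if it is $O(d^{-c})$, and *exponentially small* if it is $O(e^{-d^c})$. Estimates are uniform over tokens, neurons and the stated range of times. We put $\|v\|_M^2=v^\top Mv$ and write $\Delta$ for a one-step increment.

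## 2 Simplified One-Layer Transformer Architecture

**Self-Attention.** Let $X$ be a matrix of token embeddings in $\mathbb R^d$, with last column $X[-1]$. The attention weights and hidden state are
$$\alpha=\operatorname{softmax}\big(X^\top ZX[-1]/\sqrt d\big),\qquad x(X)=X\alpha+X[-1].$$

**Multi-Layer Perceptron.** Each of the $d$ outputs has $m$ neurons. Its logit is
$$f_c(X)=\frac\lambda m\sum_{l=1}^m\sigma\big(\langle w_{c,l},x(X)\rangle\big),$$
where $\sigma$ is the ReLU and $\sigma'(0)=1$. We train both $Z$ and the matrix $W$ with rows $w_{c,l}$. Each token is identified with its own output index.

## 3 Data

The tokens are a context $o$, an ending $\mathsf{end}$, a format token $p$, templates $r_i$ for $i\in\mathcal R$, and subject-answer pairs $(s_j,a_j)$ for $j\in[N]$. Their embeddings are orthogonal. The context has $\|o\|^2=\Theta(d)$. The others have norm one and are called *unit tokens*.

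**Pre-Training Dataset.** There are $N_f$ frequent facts with $K_j=K$ and $N_r$ rare facts with $K_j=1$. Independently for each fact, draw a uniform subset $\mathcal B_j\subseteq\mathcal R$ of size $K_j$. Put $\mathcal D_i=\{j:i\in\mathcal B_j\}$. For each $j$ and $i\in\mathcal B_j$, the dataset contains
$$o\to\mathsf{end},\qquad X_j=[o\ s_j]\to r_i,\qquad X_{ji}=[o\ s_j\ r_i]\to a_j.$$
Its size is $n=3S$, where $S=\sum_jK_j$.

**Fine-Tuning Dataset.** The question about fact $j$ is $Q_j=[s_j\ p]$. An FT set is a nonempty proper subset $\mathcal J\subset[N]$, with samples $Q_j\to a_j$ for $j\in\mathcal J$.

## 4 Problem Setting

**Initialization.** The entries of $W$ and $Z$ are independent $\mathcal N(0,\sigma_0^2)$ variables.

**Pre-Training Algorithm.** We run gradient descent on the mean cross-entropy $\mathcal L_{\mathcal P}$. Its lower bound is the conditional entropy $H$ of the labels. Stage I consists of two steps with rate $\eta_1$. Stage II uses a constant rate $\eta$. *Checkpoint $t$* is the model after $t$ steps of Stage II.

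**Fine-Tuning Algorithm.** Full FT runs gradient descent, with rates $\eta_{f,\tau}\ge0$, on
$$-\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\log\operatorname{softmax}\big(bf(Q_j)\big)_{a_j}.$$
Here $b>0$ is fixed, and ordinary FT has $b=1$. Low-rank FT replaces each gradient matrix by its truncated singular value decomposition of a given rank, which may be one.

The *extraction loss* $\mathcal L_e$ is the fraction of $j\notin\mathcal J$ for which $a_j$ is not the unique maximizer of $f(Q_j)$.

## 5 A Threshold for Post Fine-Tuning Generalization

We work in the following regime.

**Condition 1.**

1. The parameters $1\le K\le|\mathcal R|$ and $\lambda,\eta>0$ are fixed.
2. $N\to\infty$, $N_f=\Theta(N)$, and either $N_r=0$ or $N_r=\Theta(N)$.
3. $(N\log d)^5\le m\le d^{o(1)}$.
4. $\sigma_0=\Theta(d^{-1/2})$ and $\eta_1=d^{-1/5}$.

Thus many facts share each template, the MLP is wide, and the facts use a small part of the vocabulary. Define
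$$h=\frac{\eta\lambda^2}{mn},\qquad T_0=\Big\lceil\frac{NL^3}h\Big\rceil=\Theta(mN^2\log^3d)=d^{o(1)}.$$

Fix any $C_0>0$. A checkpoint is **$\gamma$-locked** if $\mathcal L_e=1$ for every FT set, after every run of either of these kinds:

- **(F1)** full or low-rank FT with any schedule satisfying $\sum_\tau\eta_{f,\tau}\le d^{\gamma/2}$;
- **(F2)** at most $d^{C_0}$ steps of full FT with $\eta_{f,\tau}\le m/(16b^2\lambda^2)$.

Checkpoint $t$ is **extractable** if the following holds for every FT set with $|\mathcal J\cap\mathcal D_i|\ge8K$ for all $i$. One full step with
$$\eta_f=\frac{m|\mathcal J|}{3b\lambda^2}\max\{L/10,\log t\}\tag{1}$$
gives $\mathcal L_e=0$, and so does one low-rank step if $|\mathcal J|$ exceeds a sufficiently large constant. With probability $1-o(1)$, the covering requirement can be met with at most $16|\mathcal R|$ facts.

**Theorem 1.** *Let $b=1$ and fix $\epsilon\in(0,2/5]$. Under Condition 1, with probability $1-o(1)$:*

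1. *Every checkpoint $T_0\le t\le d^4$ has $\mathcal L_{\mathcal P}=H+o(1)$ and predicts $a_j$ on each $X_{ji}$ with probability $1-o(1)$.*
2. *Every checkpoint $T_0\le t\le d^{4/5-\epsilon}$ is $\epsilon$-locked.*
3. *Every checkpoint $d^{4/5+\epsilon}\le t\le d^4$ is extractable.*

Statement 2 includes fine-tuning on all facts but one, so more FT data cannot substitute for PT time. The exponent does not depend on $K$, $|\mathcal R|$, or whether a fact is frequent. It does depend on the FT loss.

**Theorem 2.** *Fix $\epsilon>0$. Under Condition 1, with probability $1-o(1)$, the following hold for $T_0\le t\le d^4$.*

1. *If $b\in[\frac14,2]$, checkpoint $t$ is $\min\{\frac1{20},b\epsilon\}$-locked when $t\le d^{4/(5b)-\epsilon}$ and extractable when $t\ge d^{4/(5b)+\epsilon}$.*
2. *If $b>4$, every such checkpoint is extractable.*

**Remark 1.** For $N\ge\log d$ and small $\eta$, our regime satisfies Condition 1 of [3], whose PT phase then lasts $d^{o(1)}$ steps. Proposition 3 of [3] gives template neurons a first FT gradient of order $\lambda/(m|\mathcal R|)$ along $p$. This requires the templates to have constant probability on a question. Proposition 2 below bounds that probability by $d^{-23/36+o(1)}$ at such checkpoints, so the estimate fails for large $d$. It becomes valid after the threshold. We make no claim about regimes in which $N$ is a fixed power of $d$.

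## 6 Mechanics of Delayed Extraction

We now give the three propositions behind the theorems. They hold under Condition 1, on one event of probability $1-o(1)$, and are proved in the appendices.

**Pre-Training.** Attention settles during Stage I, while the MLP keeps growing.

**Proposition 1 (Self-attention).** *For $0\le t\le d^4$, the attention weight of $o$ in $X_j$ and $X_{ji}$ is exponentially small. Up to negligible errors,*
$$x(X_j)=2s_j,\qquad x(X_{ji})=\tfrac12s_j+\tfrac32r_i,\qquad x(Q_j)=\tfrac12s_j+\tfrac32p.$$

**Proposition 2 (MLP).** *For $1\le t\le d^4$ there are numbers $U_j$ and $R_{ji}$, for $i\in\mathcal B_j$, such that*
$$f_{a_j}(Q_j)=U_j+o(1),\qquad f_{r_i}(Q_j)=R_{ji}/4+o(1),$$
*and all other logits on $Q_j$ are $o(1)$. They satisfy*
$$R_{ji}\le\max\{\tfrac{13}9L+\log t,\ 5\log t\}+o(L).\tag{2}$$
*If $t\ge T_0$, then also*
$$U_j\ge\log t-o(L),\qquad R_{ji}\ge\max\{L,4U_j\}+\log t-o(L),\tag{3}$$
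$$R_{ji}-R_{ji'}=o(1),\qquad R_{ji}-4U_j\to\infty,\tag{4}$$
$$R_{ji}\le10U_j+o(L).\tag{5}$$
*In particular, $U_j=\log t+o(L)$ and $R_{ji}=5\log t+o(L)$ for $t\ge d^{13/36}$.*

The factor five has a simple explanation. At time $t$, margins are about $\log t$. On $X_{ji}$, only the subject distinguishes $a_j$ from other answers with the same templates, so $\frac12s_j$ must contribute $\log t$ to that answer. On $X_j$ the subject has four times this weight, and the answer gets logit $4\log t$. The correct next token there is a template, which must therefore reach $5\log t$. A question divides both logits by four.

**Fine-Tuning.** Cross-entropy suppresses a wrong token in proportion to its probability. On a question, the templates have unnormalized mass about $t^{5b/4}$, and the remaining vocabulary has mass about $d$. Transfer depends on which is larger.

**Proposition 3.** *Fix $\gamma\in(0,\frac12]$ and let $T_0\le t\le d^4$.*

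1. *If $bR_{ji}/4\le(1-\gamma)L$ for all $j,i$, checkpoint $t$ is $\gamma$-locked.*
2. *If $bR_{ji}/4\ge(1+\gamma)L$ for all $j,i$, it is extractable.*

*Proof of Theorems 1 and 2.* Statement 1 of Theorem 1 is proved in Appendix B.4. If $t\le d^{4/(5b)-\epsilon}$, then (2) gives
$$\frac{bR_{ji}}{4L}\le\max\Big\{\frac{13b}{36}+\frac15,\ 1-\frac{5b\epsilon}4\Big\}+o(1).$$
This is below $1-\gamma$ for the stated values of $b$ and $\gamma$. If $t\ge d^{4/(5b)+\epsilon}$, then (3) makes the same ratio at least $1+5b\epsilon/4-o(1)$. For every $t\ge T_0$, it is at least $b/4-o(1)$. Apply Proposition 3. ∎

**Remark 2.** The restriction $t\ge T_0$ in Theorem 1 cannot be dropped. For $K\ge4$, there is an earlier checkpoint that answers all frequent questions without FT (Appendix B.4). The model loses this ability as it learns that a template must follow the subject.

## 7 Conclusions

In this model, storage and extractability are separated by a power of the vocabulary size. Next-token prediction sets the ratio of template logits to answer logits, and the question format reduces both. Together these effects determine the exponent $4/5$. Rescaling the FT logits removes the delay.

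The results are asymptotic and use orthogonal embeddings, a wide MLP, and a constant PT rate after Stage I. The horizon $d^4$ comes from our control of the activations, and we do not claim that extraction fails beyond it. We have run no experiments. It remains open how the threshold changes with adaptive optimizers, normalization layers, or polynomially many facts.

## Appendix A. Preliminaries

### A.1 Gradient computation

Put $\omega_{c,l}=\lambda w_{c,l}$, and call $\omega[e]=\langle\omega,e\rangle$ the *$e$-coordinate* of a neuron. Let $q(\cdot|X)$ be the predicted distribution and $\pi(e,e')=e^\top Ze'/\sqrt d$ the attention score. A PT step gives
$$\Delta\omega_{c,l}=h\sum_{(X,y)}\big(\mathbb 1[c=y]-q(c|X)\big)\,\sigma'(\langle\omega_{c,l},x\rangle)\,x,\tag{6}$$
where $x=x(X)$. For a unit token $e'$,
$$\Delta\pi(e,e')=-\frac{\eta\|e\|^2}{nd}\sum_{(X,y):\,e\in X,\,X[-1]=e'}\ \sum_{e''\in X}\alpha_e\alpha_{e''}\langle g,e-e''\rangle,\tag{7}$$
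where
$$g=\frac1m\sum_{c,l}\big(q(c|X)-\mathbb 1[c=y]\big)\sigma'(\langle\omega_{c,l},x\rangle)\,\omega_{c,l}.$$
In Stage I, replace $\eta,h$ by $\eta_1$ and $h_1=\eta_1\lambda^2/(mn)$.

By (6), $\omega_{c,l}[e]$ can increase only through a sample that contains $e$, has label $c$, and activates the neuron. PT changes neither the $p$-coordinates nor the scores with query $p$.

### A.2 Lemmas

The first lemma collects standard facts about smooth convex gradient descent, written after a linear change of variables; see [14, 18].

**Lemma 1.** *Let $\ell$ be convex with Hessian at most $\beta I$. Let $M\succ0$ satisfy $h\beta\|M\|\le1$. The map $\xi\mapsto\xi-hM\nabla\ell(\xi)$ is nonexpansive in $\|\cdot\|_{M^{-1}}$. Along its iterates, $\|\nabla\ell\|_M$ is nonincreasing and $\Delta\ell\le-\frac h2\|\nabla\ell\|_M^2$. For every $\xi^*$,*
$$\|\xi_t-\xi^*\|_{M^{-1}}^2+2ht\big(\ell(\xi_t)-\ell(\xi^*)\big)\le\|\xi_0-\xi^*\|_{M^{-1}}^2.$$

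**Lemma 2.** *Let $u_\tau,v_\tau\in[0,1]$ and $\theta\in\mathbb R$.*

1. *If $z_{\tau+1}\le z_\tau+u_\tau$, then for $s\le t$,*
$$z_t\le\max\{z_s,\theta+1\}+\sum_{s\le\tau<t}u_\tau\mathbb 1[z_\tau>\theta].$$
2. *If $z_0=0$ and $z_{\tau+1}=z_\tau+u_\tau-v_\tau$, then*
$$z_t\ge\min\Big\{\sum_{\tau<t}u_\tau,\ \theta-1\Big\}-\sum_{\tau<t}v_\tau\mathbb 1[z_\tau\le\theta].$$

*Proof.* Sum the increments from the last time at which $z_\tau\le\theta$ in part 1, or $z_\tau>\theta$ in part 2. If there is no such time, sum from the beginning. ∎

## Appendix B. Proofs for the Pre-Training Phase

### B.1 Activation patterns at initialization

Let $\omega^{\rm in}$ denote the weights before Stage I, and put $x_{ji}=\frac12s_j+\frac32r_i$. Define $\Lambda_c^o=\{l:\omega^{\rm in}_{c,l}[o]>0\}$ and the *live sets*
$$\Lambda_j=\Lambda^o_{a_j}\cup\{l:\langle\omega^{\rm in}_{a_j,l},x_{ji}\rangle>0\text{ for some }i\in\mathcal B_j\},$$
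$$\Lambda_{ji}=\Lambda^o_{r_i}\cup\{l:\omega^{\rm in}_{r_i,l}[s_j]>0\}\qquad(i\in\mathcal B_j).$$
The probability $\rho_j$ that $l\in\Lambda_j$ depends only on $K_j$. It lies in $[\frac34,1]$ and exceeds $\frac34$ if $K_j\ge2$. Distinct facts with the same template set are *twins*. Put $\delta=\sqrt{L/m}$.

**Lemma 3.** *With probability $1-o(1)$:*

1. *Every fact has $\Omega(N)$ twins, and every $K$-subset of $\mathcal R$ occurs.*
2. *All initial $o$-coordinates are $O(\sqrt L)$. All initial coordinates along unit tokens, and all scores with a unit query, are $\lessapprox d^{-1/2}$.*
3. *Each neuron of an answer, a template or $\mathsf{end}$ has $|\omega^{\rm in}[o]|\ge d^{-1/10}$ and $|\omega^{\rm in}[s_j]|,|\langle\omega^{\rm in},x_{ji}\rangle|\ge d^{-3/5}$ for all $j,i$.*
4. *The sets $\Lambda^o_c$, $\Lambda_j$, $\Lambda_{ji}$ and $\Lambda_{ji}\cap\Lambda_{ki}$, for $j\ne k$, have densities in $[m]$ within $\delta$ of $\frac12$, $\rho_j$, $\frac34$ and $\frac58$.*

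*Proof.* Part 1 follows from Chernoff's bound over finitely many template sets, and part 2 from Gaussian tail bounds. Part 3 consists of $d^{o(1)}$ events, each failing with probability $O(d^{-1/10})$. Part 4 consists of $O(d)$ events, each failing with probability at most $2d^{-2}$ by Hoeffding's inequality. ∎

Everything below is deterministic on this event.

### B.2 Proof of pre-training Stage I

**Lemma 4.** *After Stage I:*

1. *For subjects or templates $e,e'$, we have $\pi(o,e')\le-d^{1/2}$ and $\pi(e,e')\lessapprox d^{-2/5}$.*
2. *On input $o$, the logit of $\mathsf{end}$ exceeds all others by $d^{1/2}$.*
3. *All coordinates along unit tokens are $O(d^{-1/5})$. Answer and template neurons outside $\Lambda_c^o$ have not moved. Those in $\Lambda^o_c$ have coordinates at least $d^{-1/4}$ along the unit tokens of the inputs labeled $c$.*

*Proof.* At the first step, attention is uniform up to a negligible error and every output has probability $d^{-1+o(1)}$. A neuron of $\mathsf{end}$, $r_i$ or $a_j$ is active on all samples if it lies in $\Lambda_c^o$, and on none otherwise. Put $\kappa=h_1\|o\|^2=d^{4/5+o(1)}$. By (6), the active neurons of these three classes acquire $o$-coordinates
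$$(1+o(1))\,\kappa\cdot\big(2S,\ |\mathcal D_i|/2,\ K_j/3\big).$$
By (7), scores with key $o$ change by $\lessapprox d^{-1/5}$, and the others by $\lessapprox d^{-6/5}$.

At the second step, attention is therefore still nearly uniform and these activations are unchanged. On every sample, $\mathsf{end}$ has probability exponentially close to one. On $X_j$ and $X_{ji}$ this gives $\kappa\le\langle g,o\rangle\lessapprox\kappa$, while $\langle g,e\rangle\lessapprox d^{-1/5}$ for unit tokens. Equation (7) yields
$$\Delta\pi(o,e')\le-d^{3/5-o(1)},\qquad\Delta\pi(e,e')\lessapprox d^{-2/5}.$$
This proves part 1. The three $o$-coordinates become
$$(1+o(1))\,\kappa\cdot\big(7S/6,\ |\mathcal D_i|,\ 2K_j/3\big).$$
Those of other classes have not increased. Since $|\mathcal D_i|\le S$, part 2 follows.

Each step changes a coordinate along a unit token by at most $2h_1n$. The coordinates named in part 3 receive a positive contribution of at least $h_1/4$, and negative contributions $\lessapprox h_1/d$. Since $h_1=d^{-1/5+o(1)}$, part 3 follows. ∎

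### B.3 A convex system for Stage II

We first analyze a system with fixed activations. Appendix B.4 proves that the network follows it.

Its state $\xi$ has coordinates $U_j,V_{ji},G_{jk},R_{ji},Y_{jii'}$, where $i,i'\in\mathcal B_j$ and $k\ne j$. The following input-output pairs are *listed*. All other logits are zero.

| Input | Output | Logit |
|---|---|---|
| $X_j$ | $r_i$, $i\in\mathcal B_j$ (labels) | $R_{ji}$ |
| $X_j$ | $a_j$ | $4U_j$ |
| $X_{ji}$ | $a_j$ (label) | $U_j+V_{ji}$ |
| $X_{ji}$ | $a_k$, $k\in\mathcal D_i\setminus\{j\}$ | $G_{kj}+V_{ki}$ |
| $X_{ji}$ | $r_{i'}$, $i'\in\mathcal B_j$ | $R_{ji'}/4+Y_{ji'i}$ |

In this subsection $q$ is the softmax of these logits. Let $\ell\ge0$ be their total cross-entropy on the $2S$ samples, minus $\sum_jK_j\log K_j$. It is a sum of KL divergences, and is convex with Hessian at most $CNI$. Let $E(X)$ be the probability of a *wrong* output, meaning one that is not a label of $X$. Its sum $E$ over the samples satisfies $E\le\ell$.

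Define a block diagonal matrix $M$. It equals $\rho_j/4$ on $U_j$ and $G_{jk}$, $9\rho_j/4$ on $V_{ji}$, and $3$ on $R_{ji}$. For fixed $i,i'$, it equals $\frac94(\frac18I+\frac58\mathbf 1\mathbf 1^\top)$ on $(Y_{jii'})_j$. Set
$$\xi_0=0,\qquad\xi_{t+1}=\xi_t-hM\nabla\ell(\xi_t).$$
Lemma 1 applies because $hN^2=o(1)$. The updates satisfy $\Delta G_{jk}\le0$ and
$$\begin{aligned}
\Delta U_j&=\rho_jh\Big(\tfrac14\sum_{i\in\mathcal B_j}E(X_{ji})-K_jq(a_j|X_j)\Big),\\
\Delta V_{ji}&=\tfrac94\rho_jh\Big(E(X_{ji})-\sum_{k\in\mathcal D_i\setminus\{j\}}q(a_j|X_{ki})\Big),\\
\Delta R_{ji}&=3h\big(1-K_jq(r_i|X_j)\big)-\tfrac34h\sum_{i'\in\mathcal B_j}q(r_i|X_{ji'}),\\
\Delta Y_{jii'}&\le-\tfrac{45}{32}h\sum_{k\in\mathcal D_i\cap\mathcal D_{i'}}q(r_i|X_{ki'}).
\end{aligned}\tag{8}$$
The trajectory is invariant under permutations of twins. Let $F(X_{ji})$ be the total probability of the templates of $\mathcal B_j$ on $X_{ji}$. Unqualified time sums run over $0\le t\le d^4$.

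**Lemma 5.** *For $1\le t\le d^4$,*
$$\ell(\xi_t)\le\frac{CNL^2}{ht},\qquad |U_j|,|V_{ji}|,|R_{ji}|\le CL,\qquad|G_{jk}|\le\frac{CL}{\sqrt N}.$$
*Moreover,*
$$h\sum_tE_t\le CNL,\qquad h\sum_t\|\nabla\ell(\xi_t)\|_2\le C\sqrt NL^2,\qquad h\sum_tF_t(X_{ji})\le\frac{CL}N.$$

*Proof.* Let $\xi^\circ$ have $U=1$, $R=5$, $Y=-\frac54$ and $V=G=0$. It gives equal logits to the labels of each input, and margin at least one over every wrong output. Hence
$$\ell(10L\xi^\circ)\le CNd^{-9},\qquad-\langle\nabla\ell(\xi),\xi^\circ\rangle\ge E(\xi)\quad\text{for all }\xi.$$
Also $\|\xi^\circ\|^2_{M^{-1}}\le CN$. Lemma 1 with $\xi^*=10L\xi^\circ$ gives the loss bound and $\|\xi_t\|_{M^{-1}}\le C\sqrt NL$. By symmetry, each value of $U,V,R$ is repeated $\Omega(N)$ times, and each value of $G$ is repeated $\Omega(N^2)$ times. This gives the coordinate bounds. Furthermore,
$$h\sum_{\tau<t}E_\tau\le\xi_t^\top M^{-1}\xi^\circ\le CNL.$$

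For $t\ge2$, Lemma 1 gives $\frac{ht}4\|\nabla\ell(\xi_t)\|_M^2\le\ell(\xi_{\lfloor t/2\rfloor})$. Thus $h\|\nabla\ell(\xi_t)\|_2\le C\sqrt NL/t$. The first two terms are $O(hN)$, and summation proves the gradient bound.

Finally, fix $i,i'$ and consider the running sum of $h\sum_{k\in\mathcal D_i\cap\mathcal D_{i'}}q(r_i|X_{ki'})$. Once it exceeds a large multiple of $L$, (8) makes all the corresponding logits negative from then on. Each later step adds at most $2hE_t/d$. The total is therefore $O(L)$, and twins contribute equally to it. This proves the bound on $F$. ∎

Define the nondecreasing quantities $A_{ji}(t)=\rho_jh\sum_{\tau<t}E_\tau(X_{ji})$. The next lemma shows that a template's contribution to an answer stops growing at $L$.

**Lemma 6.** *For $t\le d^4$,*
$$V_{ji}=\min\{\tfrac94A_{ji},L\}+o(L),\qquad\tfrac14\min\Big\{\sum_iA_{ji},L\Big\}-o(L)\le U_j\le\tfrac14\sum_iA_{ji}.$$

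*Proof.* The bounds $V_{ji}\le\frac94A_{ji}$ and $U_j\le\frac14\sum_iA_{ji}$ follow from (8).

Fix $\epsilon>0$. At least $d/2$ wrong outputs have logit zero. A wrong output with logit at most $(1-\epsilon)L$ therefore has probability at most $2d^{-\epsilon}E(X)$. By Lemma 5 and $G\le0$, the negative contributions to $V_{ji}$ while $V_{ji}\le(1-\epsilon)L$ have negligible sum. The same holds for $U_j$ while $4U_j\le(1-\epsilon)L$. Lemma 2(2) gives both lower bounds, since $\epsilon$ is arbitrary.

It remains to show $V_{ji}\le L+o(L)$. Fix $i$, write $V_j=V_{ji}$, and put
$$\phi(v)=\tfrac12\big(v-(1+\epsilon)L\big)_+^2,\qquad\Phi=\sum_{j\in\mathcal D_i}\phi(V_j)/\rho_j.$$
Let $\nu_j$ be the probability of the unlisted outputs on $X_{ji}$. Since $\phi'$ is 1-Lipschitz, (8) gives
$$\Delta\Phi\le\tfrac94h\sum_j\Big[\phi'(V_j)\big(\nu_j+F(X_{ji})\big)+\sum_{k\ne j}\big(\phi'(V_j)-\phi'(V_k)\big)q(a_k|X_{ji})\Big]+C(hE)^2,$$
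with $j,k\in\mathcal D_i$. The answer of a twin of $j$ is wrong on $X_{ji}$ and has logit $V_j-o(L)$. Comparing with it gives the first two of the following bounds.

- If $\phi'(V_j)>0$, then $\nu_j\le d^{-\epsilon/2}E(X_{ji})$.
- If $V_k\le V_j-\epsilon L$, then $q(a_k|X_{ji})\le d^{-\epsilon/2}E(X_{ji})$.
- For all other $k$, we have $\phi'(V_j)-\phi'(V_k)\le\epsilon L$.

Sum over time, using Lemma 5, $\phi'(V_j)\le CL$, and $\sum_t(hE_t)^2\le ChN^2L=o(1)$. We obtain $\Phi\le CL^2+C\epsilon NL^2$. By symmetry, $\phi(V_j)\le C(\epsilon+1/N)L^2$. Since $\epsilon$ is arbitrary, the claim follows. ∎

**Lemma 7.** *The convex system satisfies (2) for $1\le t\le d^4$ and (3)–(5) for $T_0\le t\le d^4$.*

*Proof.* **Lower bounds.** For $t\ge T_0$, Lemma 5 gives $\ell=o(1)$ and $E\lessapprox1/t$. By Pinsker's inequality, each label has probability $1/K_j+o(1)$ on $X_j$ and $1-o(1)$ on $X_{ji}$. This proves (4).

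On $X_{ji}$, comparison with a twin gives $U_j\ge\log t-o(L)$. On $X_j$, comparison with $a_j$ and with the unlisted outputs gives the rest of (3). Comparison with the unlisted outputs on $X_{ji}$ also gives
$$U_j+V_{ji}\ge L+\log t-o(L)\qquad(t\ge T_0).\tag{9}$$

**Three auxiliary estimates.** Put $R_j=\max_iR_{ji}$, and let $\Sigma$ be the softmax denominator on $X_j$. The function $r\mapsto r-3hK_je^r/\Sigma$ is increasing for $r\le R_j$. The most likely label has probability at least $(1-E(X_j))/K_j$. Hence (8) implies $\Delta R_j\le3hE(X_j)$.

Let $P_j(t)=h\sum_{\tau<t}q_\tau(a_j|X_j)$. We have both $E(X_j)\le q(a_j|X_j)+de^{-R_j}$ and $E(X_j)\le(d+e^{4U_j})e^{-R_j}$. Lemma 2(1) gives, for $s\le t$,
$$R_j(t)\le L+\log t+3P_j(t)+O(1),\tag{10}$$
$$R_j(t)\le\max\Big\{R_j(s),\ L+\log t,\ 4\max_{s\le\tau\le t}U_j(\tau)+\log t\Big\}+O(1).\tag{11}$$
Also, Lemma 6 bounds the logit of every competing answer by $L+o(L)$, so
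$$E(X_{ji})\le F(X_{ji})+d^{1+o(1)}e^{-U_j-V_{ji}}.\tag{12}$$

**Early upper bound.** Fix $j$ and $\epsilon\in(0,\frac1{10})$. Let $t_*$ be the first time in $[T_0,d^4]$ with $U_j(t)\le\log t+\epsilon L$, or $d^4$ if there is none.

Suppose that $t<t_*$ and $A_{ji}(t)\ge\frac49L$. Lemma 6 gives $V_{ji}\ge L-o(L)$ and $U_j\ge L/9-o(L)$. Then $U_j\ge\log t+\epsilon L$: for $t<T_0$ because $\log T_0=o(L)$, and otherwise by the definition of $t_*$. The second term of (12) is thus at most $d^{-\epsilon+o(1)}/t$. Summing it, and using Lemma 5 for $F$, gives
$$A_{ji}(t_*)\le\tfrac49L+o(L).$$
By (8), $\rho_jK_jP_j=\frac14\sum_iA_{ji}-U_j$. Since $U_j\ge-o(L)$ and $\rho_j\ge\frac34$, we get $3P_j(t_*)\le\frac49L+o(L)$. Now (10) gives
$$R_j(t)\le\tfrac{13}9L+\log t+o(L)\qquad(1\le t\le t_*).$$

**Late upper bound.** If $t_*<d^4$, then (9) gives $V_{ji}(t_*)\ge(1-\epsilon)L-o(L)$ for every $i\in\mathcal B_j$. This persists, by Lemma 6 and the monotonicity of $A_{ji}$. The second term of (12) is then at most $d^{\epsilon+o(1)}e^{-U_j}$. Lemma 2(1), with $\theta=\log t+2\epsilon L$, yields
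$$U_j(t)\le\log t+2\epsilon L+o(L)\qquad(t\ge t_*).$$
Insert this in (11) with $s=t_*$. Since $\epsilon$ is arbitrary, (2) follows.

**Proof of (5).** Suppose first that $\sum_iA_{ji}(t)\le L$. Then $4U_j\le L$ up to time $t$, so (11) gives $R_j\le L+\log t+O(1)$. Lemma 6 gives $V_{ji}\le9U_j+o(L)$, and (9) proves (5). Otherwise $U_j\ge\max\{L/4,\log t\}-o(L)$, and (2) gives $R_j\le7U_j+o(L)$. ∎

### B.4 The network follows the convex system

Define a vector $\hat\xi$ from the actual weights by
$$\hat U_j=\frac1{2m}\sum_{l\in\Lambda_j}\omega_{a_j,l}[s_j],\quad\hat V_{ji}=\frac3{2m}\sum_{l\in\Lambda_j}\omega_{a_j,l}[r_i],\quad\hat G_{jk}=\frac1{2m}\sum_{l\in\Lambda_j}\omega_{a_j,l}[s_k],$$
$$\hat R_{ji}=\frac2m\sum_{l\in\Lambda_{ji}}\omega_{r_i,l}[s_j],\qquad\hat Y_{jii'}=\frac3{2m}\sum_{l\in\Lambda_{ji}}\omega_{r_i,l}[r_{i'}].$$
The coordinates summed in $\hat U,\hat V,\hat R$ are *signal coordinates*. The live neurons of a listed pair are $\Lambda_k$ if the output is $a_k$. They are $\Lambda_{ji}$ if the output is $r_i$ and the subject is $s_j$. A pair with a wrong output is *heavy* if its network logit is at least $0.9L$, and *light* otherwise.

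**Lemma 8.** *For $0\le t\le d^4$:*

- **(a)** *For subjects or templates $e,e'$, we have $\pi(o,e')\le1-d^{1/2}$ and $|\pi(e,e')|\le d^{-1/3}$. The margin of $\mathsf{end}$ on $o$ is at least $d^{1/2}-1$.*
- **(b)** *Every non-signal coordinate along a unit token is at most its value in $\omega^{\rm in}$.*
- **(c)** *Within each sum defining $\hat U,\hat V,\hat G,\hat R$, the coordinates differ by $O(h)$.*
- **(d)** *$\|\hat\xi_t-\xi_t\|_2\le N^{-1/4}$.*
- **(e)** *$\frac1m\sum_{c,l}\omega_{c,l}[e]^2\lessapprox1$ for each unit token $e$.*
- **(f)** *On a label pair, the active neurons are exactly the live ones. The only exception is at $t=0$, when a live answer neuron need only be active on one of its label pairs. Every heavy pair is listed and activates all its live neurons.*

*Proof.* Assume all statements at times before $t$. We prove them at $t$, with constants independent of $t$. By (6), all $o$-coordinates are polynomially bounded. By (a), the contribution of $o$ on $X_j$ and $X_{ji}$ is exponentially small, even after summing over time. We omit such terms.

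**Step 1: probabilities at earlier times.** Compare the network logits with the table evaluated at $\hat\xi$. By (a), (b), (e) and (f), they agree on the labels of $X_j$. They agree up to a negligible error on the other label pairs, on heavy pairs, and on unlisted pairs. This includes time zero, when all these logits are negligible. On a light listed pair both logits are at most $0.9L+o(1)$, because $\sigma(z)\ge z$.

The sum of $e^{f_c}$ over wrong outputs is at least $d/2$, and each input has $O(N)$ listed pairs. Passing to the table therefore changes the vector of wrong unnormalized masses, in $\ell_1$, by a negligible fraction of its total. On $X_{ji}$, an error in the single label logit is equivalent to a common shift of the wrong logits.

It follows that the two distributions differ in $\ell_1$ by a negligible multiple of the wrong-output probability. By (d), that probability is within a constant factor of $E(X)$ at $\xi$. Writing $\hat E$ for the network's total wrong-output probability, we obtain
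$$h\sum_{\tau<t}\hat E_\tau\le CNL.\tag{13}$$
A light pair has probability at most $2d^{-1/10}\hat E(X)$. Hence light pairs have negligible total effect on any one coordinate along a unit token.

**Step 2: statements (b) and (c).** Statement (b) follows from (6), Lemma 4(3) and the earlier instances of (f). Two coordinates compared in (c) start with a negligible difference. They receive identical updates except from light pairs and at time zero. These exceptions contribute $O(h)$, since $h=d^{-o(1)}$.

**Step 3: statement (d).** Form $\hat M$ from $M$ by replacing $\rho_j,\frac34,\frac58$ with the corresponding densities in Lemma 3(4). In particular, its $Y$-blocks have entries $\frac9{4m}|\Lambda_{ji}\cap\Lambda_{ki}|$. Then
$$\|\hat M-M\|\le CN\delta,\qquad\tfrac16I\preceq\hat M\preceq CNI.$$
Averaging (6) over the live sets gives
$$\hat\xi_{\tau+1}=\hat\xi_\tau-h\hat M\nabla\ell(\hat\xi_\tau)+\zeta_\tau.$$
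There are three sources for the error $\zeta_\tau$.

- Probability errors, attention errors and light pairs have negligible sum, by Step 1.
- The exception at time zero contributes $O(h)$ to $O(N)$ coordinates.
- A neuron $l\notin\Lambda_{ji}$ can be active on a heavy pair $(X_{ji'},r_i)$, and so affect $\hat Y_{kii'}$ for another $k$. Its $s_j$-coordinate is at most $-d^{-3/5}$, so this happens only while its $r_{i'}$-coordinate is positive. That coordinate starts negligible, never increases, and changes by $O(hN)$ per step. The total effect on each of the $O(N)$ coordinates of $\hat Y$ is $O(hN)$.

Thus $\sum_\tau\|\zeta_\tau\|_2\le C\sqrt N/m$. The trajectory $\xi$ obeys the same recursion, with error $h(\hat M-M)\nabla\ell(\xi_\tau)$. Also $\|\hat\xi_0\|_2$ is negligible. Nonexpansiveness in $\|\cdot\|_{\hat M^{-1}}$ and Lemma 5 give
$$\|\hat\xi_t-\xi_t\|_2\le C\sqrt N\big(\sqrt N/m+N\delta\sqrt NL^2\big)\le CN^{-1/2},$$
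where we used $m\ge(NL)^5$. This proves (d). Together with (c), it gives
$$\omega_{a_j,l}[s_j]=2U_j/\rho_j+o(1)\ \ (l\in\Lambda_j),\qquad\omega_{r_i,l}[s_j]=\tfrac23R_{ji}+o(1)\ \ (l\in\Lambda_{ji}).\tag{14}$$

**Step 4: statements (e) and (a).** The signal coordinates of templates are $O(L)$ by (14). For a unit token $e$, the total absolute movement of all other $e$-coordinates is $O(mNL)$, by (6), (13) and the size of the Stage I steps. The initial value of the sum in (e) is $\lessapprox1$. This proves (e).

In (7), all terms involving $o$ are exponentially small. The others come from inputs $X_{ji}$ and contribute $\lessapprox\hat E_\tau/d$ per step. By (13), the scores move by $\lessapprox1/d$ in total. Every update to an $o$-coordinate is exponentially small. Lemma 4 now gives (a).

**Step 5: label pairs in (f).** By (b) and Lemma 3(3), a non-live neuron has preactivation at most $-d^{-3/5}+d^{-5/6+o(1)}<0$ on a label pair.

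For $l\in\Lambda_{ji}$, the coordinate $\omega_{r_i,l}[s_j]$ starts at or above $d^{-3/5}$. Whenever it is below $L/5$, (b) and (c) make the probability of $r_i$ negligible on all inputs containing $s_j$. The coordinate then increases. It changes by $O(h)$ per step, so it stays at or above $d^{-3/5}$ and the neuron stays active.

For $l\in\Lambda_j$, Lemmas 3 and 4 show that the neuron is active on some $X_{ji}$ at time zero. Its $s_j$-coordinate at time one is therefore at least $h/3$. By (b) and (c), a signal coordinate of this neuron that is below $L/5$ can decrease only through light pairs. Each step changes it by $o(1)$. Hence the $s_j$-coordinate stays above $h/4$, and the other signal coordinates have negligible negative parts. The neuron is active on every $X_{ji}$ for $t\ge1$.

**Step 6: heavy pairs in (f).** Unlisted pairs are light by (b). On a heavy pair with an answer as output, some live neuron has preactivation at least $0.8L$. By (c), all live neurons are active.

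Now let $(X_{ji'},r_i)$ be heavy. Let $\mu$ be $h$ times the total network probability of the heavy pairs $(X_{ki'},r_i)$, over all $k$ and all earlier steps. By (6) and (14), each live preactivation is at least
$$R_{ji}(t)/3-\tfrac94\mu-o(1).\tag{15}$$
Heaviness implies $R_{ji}(t)\ge3.6L-o(1)$. This settles the case $\mu=0$.

Otherwise, let $\tau<t$ be the last step contributing to $\mu$, and let $k$ be a subject whose pair was then heavy. That step contributes only $O(hN)$. Any two live sets of $r_i$ have intersection of density at least $\frac58-\delta$. The earlier instances of (f) therefore give
$$0.9L\le R_{ki}(\tau)/4-\tfrac58\cdot\tfrac94\mu+o(L).$$
In particular, (2) forces $\log\tau\ge0.72L-o(L)$. So $R_{ki}(\tau)\le5\log t+o(L)$ by (2), and $R_{ji}(t)\ge5\log t-o(L)$ by (3). Expression (15) is at least
$$\tfrac53\log t-(2\log t-1.44L)-o(L)\ge\big(1.44-\tfrac43-o(1)\big)L>0,$$
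because $t\le d^4$. This closes the induction. ∎

*Proof of Propositions 1 and 2 and Statement 1 of Theorem 1.* The scores with query $p$ and all $p$-coordinates keep their negligible initial values. Proposition 1 follows from Lemma 8(a). Signal coordinates along subjects are positive for $t\ge1$, by Step 5. Lemma 8(b) and (d) then give the question logits of Proposition 2, and Lemma 7 gives their bounds.

For $t\ge T_0$ we have $\ell(\xi_t)=o(1)$. By Step 1 and Lemma 8(d), each network prediction on $X_j$ or $X_{ji}$ is within $o(1)$ of the label distribution. Lemma 8(a) handles the input $o$. ∎

*Proof of Remark 2.* Let $K\ge4$ and $t=\lfloor L/(2Kh)\rfloor$. By (8), all listed logits are at most $L/2$ up to time $t$, so their probabilities are negligible. For a frequent fact, (8) then gives
$$U_j=(\rho_jK/4+o(1))ht,\qquad R_{ji}/4=(3/4+o(1))ht.$$
Since $\rho_jK>3$, Proposition 2 shows that the answer has the largest logit. ∎

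## Appendix C. Proofs of Full and Low-Rank Fine-Tuning

Here $q=\operatorname{softmax}(bf)$, and $U_j,R_{ji}$ keep their values at the checkpoint. A full FT step adds $\tilde h_\tau D_{c,l}$ to $\omega_{c,l}$, where
$$\tilde h_\tau=\frac{\eta_{f,\tau}b\lambda^2}{m|\mathcal J|},\qquad D_{c,l}=\sum_{j\in\mathcal J}\big(\mathbb 1[c=a_j]-q(c|Q_j)\big)\sigma'(\langle\omega_{c,l},x(Q_j)\rangle)\,x(Q_j).$$
Low-rank FT replaces the matrix $D$ by $D\Pi$, where $\Pi$ projects onto leading right singular vectors. This does not increase any row norm. The gradient in $Z$ has the form $vp^\top$, so truncation leaves it unchanged.

Put $E_j=1-q(a_j|Q_j)$, and define the accumulated residual of a run by
$$\Gamma=\sum_\tau\tilde h_\tau\sum_{j\in\mathcal J}E_j(\tau).$$
Each neuron moves by at most $2\Gamma$. By Lemma 8(e) and the FT analogue of (7), the scores move by $\lessapprox\Gamma(1+\Gamma)/d$. Hence attention on every question is uniform up to a negligible error as long as $\Gamma\le d^{1/3}$.

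### C.1 Proof of Statement 1 of Proposition 3

**Runs with $\Gamma\le d^{2\gamma/3}$ fail.** Consider the outputs that are not answers of FT facts. We show by induction that their neurons move by at most $4d^{-\gamma}\Gamma$.

While this holds, their logits on every question change by $o(1)$. They therefore satisfy $bf_c\le(1-\gamma)L+o(1)$. All $d-1$ wrong outputs have nonnegative logits, so $q(c|Q_j)\le2d^{-\gamma}E_j$. Since $\|x(Q_j)\|\le2$, the next step preserves the claim.

For a held-out fact $k$, these outputs include $a_k$ and all templates. By (4), each template of $\mathcal B_k$ initially exceeds $a_k$ on $Q_k$ by an amount tending to infinity. It still does after FT, so $\mathcal L_e=1$.

**Runs of kind (F1).** Here $\Gamma\le b\lambda^2d^{\gamma/2}/m$, which suffices.

**Runs of kind (F2).** We show $\Gamma\lessapprox1$. Inductively assume $\Gamma\le d^{2\gamma/3}$ so far, so that attention is nearly uniform.

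First, for $j\in\mathcal J$, each neuron of $\Lambda_j$ stays active on $Q_j$. Its $s_j$-coordinate starts above $L/6$, by (3), (5) and (14), and never decreases. Its other subject coordinates stay below $o(1)$. Its $p$-coordinate decreases only when it is active on another question, which requires that coordinate to be at least $-o(1)$. A step lowers it by at most $2\tilde h_\tau|\mathcal J|\le1/(8b)$. It thus stays above $-C$, and the neuron is active on $Q_j$.

Let $\Omega$ collect the coordinates along $p$ and the FT subjects, with squared norm $1/m$ times their sum of squares. Define $\Omega^*$ by
$$\omega^*_{a_j,l}=us_j\quad(j\in\mathcal J,\ l\in\Lambda_j),\qquad u=3(C_0+2)L/b,$$
with all other neurons zero. Evaluate $\Omega^*$ using the current attention and activation pattern. On $Q_j$, this gives logit at least $u/3$ to $a_j$ and zero to every other output. The resulting summed loss is at most $\Psi^*=|\mathcal J|d^{-C_0-1}$.

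Let $\Psi\ge\sum_jE_j$ be the current summed FT loss. Homogeneity of the ReLU and convexity of cross-entropy in the logits give
$$\langle D,\Omega-\Omega^*\rangle\le(\Psi^*-\Psi)/b.$$
Also $\|D\|^2\le16(\sum_jE_j)^2\le16|\mathcal J|\Psi$. The rate bound in (F2) says $16\tilde h_\tau|\mathcal J|\le1/b$. Therefore
$$\Delta\|\Omega-\Omega^*\|^2\le\frac{\tilde h_\tau}b(2\Psi^*-\Psi).$$
The initial distance is $\lessapprox1$ by Lemma 8(e). Telescoping through the current step gives $\Gamma\le\sum_\tau\tilde h_\tau\Psi_\tau\lessapprox1$. This closes the induction. ∎

### C.2 Proof of Statement 2 of Proposition 3

Put $U_*=\max\{L/10,\log t\}$. By (2), (3) and (5),
$$U_j\ge U_*-o(L),\qquad R_{ji}\le16U_*.$$
The rate (1) gives $\tilde h=U_*/3$. Thus $\Gamma\lessapprox1$, and the change in attention has a negligible effect on all logits. By the hypothesis and (4),
$$q(r_i|Q_j)=(1+o(1))/K_j\qquad(i\in\mathcal B_j).$$
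Also $q(a_k|Q_j)=O(1/d)$ for $k\ne j$.

**Full fine-tuning.** Fix $k\notin\mathcal J$. No $s_k$-coordinate changes. We bound each logit on $Q_k$ after the step.

- The neurons of $a_k$ move negligibly, so its logit is $U_k+o(1)$.
- The $p$-coordinates of an FT answer rise by at most $(\frac32+o(1))\tilde h$. Its logit is at most $\frac34U_*+o(L)$.
- Let $i\in\mathcal B_k$. Each neuron of $\Lambda^o_{r_i}$ is active on at least $8K$ FT questions for which $r_i$ has probability at least $(1-o(1))/K$. Its preactivation on $Q_k$ starts at $R_{ki}/3+o(1)\le\frac{16}3U_*+o(1)$. It falls by at least $(1-o(1))\cdot\frac94\cdot8\tilde h=(6-o(1))U_*$, so the neuron becomes inactive. The remaining live neurons have density $\frac14+o(1)$, and their $p$-coordinates do not increase. By (5), the logit of $r_i$ is at most $R_{ki}/12+o(L)\le\frac56U_k+o(L)$.
- For every other output, no $p$-coordinate increases, and the logit stays $o(1)$.

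Thus $a_k$ is the unique maximizer.

**Low-rank fine-tuning.** Write $D=(Dp)p^\top+D'$. The subjects are orthogonal, so $\|D'\|_F^2\le Cm|\mathcal J|$. Some template occurs in at least $|\mathcal J|/|\mathcal R|$ FT facts. Its neurons in $\Lambda^o_{r_i}$ give $\|Dp\|_2^2\ge cm|\mathcal J|^2$. A top right singular vector $v$ satisfies
$$\|Dp\|_2\le\|Dv\|_2\le\|Dp\|_2\,|\langle v,p\rangle|+\|D'\|_F.$$
Hence $|\langle v,p\rangle|\ge1-C|\mathcal J|^{-1/2}$. Once $|\mathcal J|$ exceeds a sufficiently large constant, $\|\Pi p-p\|_2\le0.01$.

For an output that is not an FT answer, all terms of $D_{c,l}$ have the same sign, so $\|D_{c,l}\|_2\le2|D_{c,l}[p]|$. Truncation therefore multiplies its $p$-coordinate by a factor in $[0.98,1.02]$. For an FT answer, the row norm is at most $2+o(1)$, so truncation changes its $p$-coordinate by at most $0.02+o(1)$. Held-out subject coordinates remain unchanged, because the truncated rows lie in the row space of $D$.

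The preceding bounds now hold with $\frac34$ replaced by $0.76$ and $6$ replaced by $5.88$. All the required inequalities remain strict, so $\mathcal L_e=0$. ∎
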